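\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Ah}{\widehat{\mathcal{A}}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A Quadratically Convergent SDA Method for the Maximal Solution of Lur'e Equations}
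\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a doubling method for all Lur'e equations that have a maximal solution. The associated even pencil may be singular, and it may have multiple eigenvalues at infinity and on the imaginary axis. Starting from an upper bound for the solution, the method performs $k$ steps of the structured doubling algorithm (SDA) and one polynomial correction, without rank decisions or eigenvalue computations. In exact arithmetic it never breaks down, and its error is $O(\tau^{2^k})$ with a problem-dependent $\tau<1$, compared with $O(2^{-k})$ for SDA alone. If the pencil is singular, the weight matrix is perturbed by an explicit amount that depends only on $k$ and the state dimension.
\end{abstract}

\section{Introduction}
Let $A,Q\in\C^{n,n}$, $B,C\in\C^{n,m}$ and $R\in\C^{m,m}$, with $Q$ and $R$ Hermitian. This paper is about the \emph{Lur'e equations}
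\begin{equation}\label{eq:lure}
\begin{aligned}
A^*X+XA+Q&=K^*K,\\
XB+C&=K^*L,\\
R&=L^*L,
\end{aligned}
\end{equation}
in the unknowns $X=X^*$, $K$ and $L$, where $\mat{K&L}$ should have as few rows as possible. They replace the algebraic Riccati equation when $R$ is singular. Optimal control and model reduction mostly require the \emph{maximal solution} $X_+$, which Reis \cite{Rei11} described by means of the even matrix pencil
\begin{equation}\label{eq:even}
s\cE-\cA=\mat{0&-sI+A&B\\ sI+A^*&Q&C\\ B^*&C^*&R}.
\end{equation}

One family of numerical methods removes the singularity of $R$ by deflation \cite{WWS94,PR12}, at the price of a sequence of rank decisions. Another perturbs $R$ and solves a Riccati equation; see \cite{Tre87} for the convergence of this process. For bounded real and positive real problems there is also an ADI iteration \cite{MOR17}.

Poloni and Reis \cite{PR11} (see also \cite{PR16}) avoid both rank decisions and perturbation. They reduce a Cayley transform of \eqref{eq:even} to a symplectic pencil and apply the structured doubling algorithm (SDA). Their result has three limitations. First, the pencil \eqref{eq:even} must be regular, and the singular case is left open in \cite[Section~9]{PR11}. Second, the underlying convergence theory \cite{HL09,CCGHLX09} assumes that a dual solution exists and that no breakdown occurs. Third, the error after $k$ steps is only $O(2^{-k})$. The reason is that imaginary eigenvalues and nontrivial chains at infinity of \eqref{eq:even} produce eigenvalues on the unit circle, which is the so-called critical case.

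Faster convergence in the critical case is known in special situations. For M-matrix Riccati equations, the critical eigenvalue is known and can be shifted away \cite{GIM07}, or the rank-one error that it causes can be removed in a second phase \cite{HHLL16}. The double Newton step of \cite{GL98} is designed for semisimple critical eigenvalues of the closed-loop matrix. For discrete-time Riccati equations with semidefinite coefficients, Chiang \cite{Chi21} proves quadratic convergence to the \emph{minimal} semidefinite solution. Li and Chu \cite{LC14} treat generalized Riccati equations by following SDA with the computation of eigenvectors and principal vectors of the critical eigenvalues.

We remove all three limitations. We assume only that $(A,B)$ is stabilizable and that the linear matrix inequality associated with \eqref{eq:lure} is feasible; these conditions are equivalent to the existence of $X_+$. Given an upper bound $Y_0\geq X_+$, our method performs $k$ steps of SDA and one correction. In exact arithmetic it cannot break down, and its output satisfies
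\[
0\leq \widehat X_k-X_+\leq c\,\tau^{2^k}I,
\]
where $c>0$ and $\tau<1$ depend on the problem (Theorem~\ref{thm:main}). No information on the location, number or Jordan structure of the critical eigenvalues is used. Regular pencils need no perturbation. For singular pencils, or if regularity is not known, we add $\eps I$ to the transformed weight matrix, with $0<\eps\leq16^{-n2^k}$. In that case $k$ is fixed before the run.

Several ingredients come from earlier work. The Cayley transform and the reduced pencil are a variant of those in \cite{PR11}. A shift of the unknown is combined with SDA in \cite{CFL10}, and Chiang and Fan \cite{CF21} start from an upper bound to reach the maximal solution of semidefinite Riccati equations. Products of Cayley transforms with different shifts appear in \cite{LS15}. Massoudi, Opmeer and Reis \cite{MOR17} analyze ADI iterates through control problems on spaces of rational functions, and Lemma~\ref{lem:err} follows this idea. The filter $(1+\lambda^N)^{-1}$ is the basis of the inverse-free method of \cite{BDG97}. The new ingredients are a weighted filter, which turns the SDA iterates into a stable polynomial with zeros just inside the unknown critical eigenvalues, and an error analysis that does not need regularity.

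Section~\ref{sec:prelim} fixes the notation and passes to discrete time. Section~\ref{sec:zeros} studies the zeros associated with $X_+$, and Section~\ref{sec:pencil} relates them to a symplectic pencil. In Section~\ref{sec:sda} we introduce polynomial steps and show that SDA is well defined. Section~\ref{sec:error} contains the error estimates, and Section~\ref{sec:main} the algorithm and the main theorem. Examples and open issues follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

\section{Notation and Control Theoretic Preliminaries}\label{sec:prelim}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\geq$ for the semidefinite order. The symbol $\cH$ denotes the rational functions, with scalar, vector or matrix values, that have no poles in $|z|\leq1$. For scalar or vector valued $f\in\cH$ we set
\[
\|f\|_2^2=\frac1{2\pi}\int_0^{2\pi}|f(e^{it})|^2\,dt,\qquad \|f\|_\infty=\max_{|z|=1}|f(z)|.
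\]
A polynomial $q(\lambda)=\sum_{j=0}^{\ell}q_j\lambda^j$ is \emph{d-stable of degree $\ell$} if $q_\ell\neq0$ and all its zeros lie in the open unit disc. The Schur--Cohn test \cite{Hen74} decides this with $O(\ell^2)$ arithmetic operations and $\ell$ comparisons of moduli.

\begin{definition}
The pair $(A,B)$ is \emph{stabilizable} if $\rank\mat{sI-A&B}=n$ whenever $\operatorname{Re}s\geq0$. The \emph{linear matrix inequality (LMI)} associated with \eqref{eq:lure} is
\[
\cL(Y):=\mat{A^*Y+YA+Q&YB+C\\ B^*Y+C^*&R}\geq0,\qquad Y=Y^*.
\]
It is \emph{feasible} if it has a solution. A solution $X_+$ of \eqref{eq:lure} is \emph{maximal} if $Y\leq X_+$ for every solution $Y$ of the LMI.
\end{definition}

\begin{theorem}[{\cite{Rei11}; see \cite[Theorem~3.4]{PR11}}]\label{thm:max}
If $(A,B)$ is stabilizable and the LMI is feasible, then \eqref{eq:lure} has a maximal solution.
\end{theorem}

The converse also holds. Indeed, $X_+$ solves the LMI. If $v\ne0$ satisfies $v^*A=sv^*$ and $v^*B=0$ with $\operatorname{Re}s\geq0$, then $\cL(X_++vv^*)\geq\cL(X_+)$, which contradicts maximality. \emph{The hypotheses of Theorem~\ref{thm:max} are assumed from now on.}

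We fix a Hermitian matrix $Y_0\geq X_+$. Any sufficiently large multiple of $I$ will do. Alternatively, take $K_0$ such that $A_0=A+BK_0$ has its spectrum in the open left half-plane, and solve the Lyapunov equation $\mat{I&K_0^*}\cL(Y_0)\mat{I&K_0^*}^*=0$. Then $A_0^*(Y_0-X_+)+(Y_0-X_+)A_0\leq0$, and so $Y_0\geq X_+$.

We also fix $\gamma>0$ that is not an eigenvalue of $A$. With $T=(\gamma I-A)^{-1}$, the Cayley transformed data are
\begin{equation}\label{eq:cayley}
\begin{gathered}
S_0=\mat{I_n&0_{n,m}},\qquad S_1=\mat{A_d&B_d}=\mat{2\gamma T-I&2TB},\\
W=\mat{\gamma T&TB\\0&I_m},\qquad \Pi=\frac2\gamma W^*\cL(Y_0)W .
\end{gathered}
\end{equation}
From $\mat{I&0}W=\frac12(S_1+S_0)$ and $\mat{A&B}W=\frac\gamma2(S_1-S_0)$ we obtain
\[
\cL_d(Z):=\Pi+S_1^*ZS_1-S_0^*ZS_0=\frac2\gamma W^*\cL(Y_0+Z)W .
\]
As $W$ is invertible, the matrix
\[
Z_+:=X_+-Y_0\leq0
\]
is the largest Hermitian solution of $\cL_d(Z)\geq0$. Furthermore,
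\[
F(z):=S_0-zS_1=\Bigl((1-z)\mat{I&0}-\tfrac{1+z}{\gamma}\mat{A&B}\Bigr)W
\]
has full row rank for $|z|\leq1$. This is clear for $z=-1$, and otherwise it is the stabilizability condition at $s=\gamma(1-z)/(1+z)$.

The letters $c,c_0,c_1$ denote positive constants that depend only on $A,B,C,Q,R,\gamma$ and $Y_0$. The value of $c$ may change from line to line.

\section{Zeros associated with the maximal solution}\label{sec:zeros}
Let $p=\rank\cL(X_+)$, where $p=0$ is allowed. Choose $\Gamma\in\C^{p,n+m}$ and define $P(z)$ by
\begin{equation}\label{eq:gamma}
\cL_d(Z_+)=\Gamma^*\Gamma,\qquad P(z)=\mat{F(z)\\ \Gamma}.
\end{equation}
The objects in this section serve only for the analysis and are never computed. The first lemma is a form of the known fact that the maximal solution gives an outer spectral factor, cf.\ \cite{Rei11}. We include a proof.

\begin{lemma}\label{lem:outer}
The matrix $P(z)$ has full row rank for $|z|<1$. In particular $p\leq m$. If the pencil \eqref{eq:even} is regular, then $p=m$.
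\end{lemma}
\begin{proof}
Suppose that $v^*F(z)=y^*\Gamma$ with $|z|<1$ and $(v,y)\neq0$. Since $F(z)$ and $\Gamma$ have full row rank, both $v$ and $y$ are nonzero. Put $t=(1-|z|^2)/|y|^2$. For $w\in\C^{n+m}$ let $\alpha=v^*S_0w$ and $\beta=v^*S_1w$, so that $y^*\Gamma w=\alpha-z\beta$. Then
\[
|y|^2\,w^*\cL_d(Z_++tvv^*)w\geq|\alpha-z\beta|^2+(1-|z|^2)(|\beta|^2-|\alpha|^2)=|\beta-\bar z\alpha|^2\geq0 .
\]
This contradicts the maximality of $Z_+$.

Now let $p<m$. For every $s\in\C$, the $n+p$ rows of $\mat{A-sI&B}$ and $\Gamma W^{-1}$ annihilate a common nonzero vector $(x,u)$. This vector lies in $\ker\cL(X_+)$, and substitution shows that $(X_+x,x,u)\in\ker(s\cE-\cA)$. Hence \eqref{eq:even} is singular.
\end{proof}

Let $d(z)$ be the greatest common divisor of the minors of order $n+p$ of $P(z)$. It has degree at most $n$ and no zeros in $|z|<1$. Write
\[
d(z)=d_c(z)d_s(z),\qquad d_c(z)=\prod_{j=1}^{\nu}(1-\zeta_jz),\qquad|\zeta_j|=1,
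\]
where $d_s$ has no zeros in $|z|\leq1$. Let $\kappa$ be the largest number of times that a value occurs in the list $\zeta_1,\dots,\zeta_\nu$, with $\kappa=1$ if $\nu=0$. Thus $\nu\le n$ and $1\leq\kappa\leq n$.

\begin{lemma}\label{lem:V}
There are $(n+m)\times n$ matrix functions $V_0,V_1\in\cH$ with
\[
FV_0=I,\qquad FV_1=d_cI,\qquad\Gamma V_1=0 .
\]
\end{lemma}
\begin{proof}
Let $P_J=PI_J$ run through the square submatrices of order $n+p$ of $P$, where $I_J$ consists of columns of the identity. There are polynomials $f_J$ with $d=\sum_Jf_J\det P_J$. The polynomial matrix $P^\sharp=\sum_Jf_JI_J\operatorname{adj}P_J$ then satisfies $PP^\sharp=dI$. Take the first $n$ columns of $P^\sharp/d_s$ as $V_1$. The same construction applied to $F$ gives $V_0$, because the maximal minors of $F$ have no common zero in $|z|\leq1$.
\end{proof}

Consider the following polynomial in $\lambda$ and $\eps$:
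\[
\psi_\eps(\lambda)=\det\left(\mat{\lambda S_0-S_1\\ \Gamma}\mat{S_0^*-\lambda S_1^*&\Gamma^*}+\diag(0_n,\eps I_p)\right).
\]
For $|\lambda|=1$ we have
\begin{equation}\label{eq:psi}
\psi_\eps(\lambda)=\lambda^n\det\bigl(P(\bar\lambda)P(\bar\lambda)^*+\diag(0_n,\eps I_p)\bigr).
\end{equation}
By the Cauchy--Binet formula, $|\psi_0(\lambda)|=|d(\bar\lambda)|^2\sum_J|(\det P_J/d)(\bar\lambda)|^2$ on the unit circle, and the sum never vanishes. Hence $\psi_0\not\equiv0$, and its unimodular zeros, with multiplicities, are
\begin{equation}\label{eq:list}
\zeta_1,\zeta_1,\zeta_2,\zeta_2,\dots,\zeta_\nu,\zeta_\nu .
\end{equation}
We fix $\rho\in[\frac14,1)$ so close to $1$ that $\psi_0$ has no other zeros in $\rho\leq|\lambda|\leq1/\rho$, and $V_0,V_1$ have no poles in $|z|\leq1/\rho$.

\section{A shifted Lur'e pencil}\label{sec:pencil}
\begin{definition}
A number $\eps$ is \emph{admissible} if $0<\eps\leq1$, or if $\eps=0$ and the pencil \eqref{eq:even} is regular.
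\end{definition}

In the rest of the paper $\eps$ is admissible. Partition
\[
\Pi+\eps I=\mat{Q_0&C_0\\C_0^*&R_0},\qquad \Gamma=\mat{\Gamma_1&\Gamma_2}
\]
with block widths $n$ and $m$. By \eqref{eq:gamma}, $R_0=\eps I+\Gamma_2^*\Gamma_2-B_d^*Z_+B_d$. This matrix is positive definite, because $Z_+\leq0$ and, for $\eps=0$, Lemma~\ref{lem:outer} shows that $P(0)$ and hence $\Gamma_2$ are invertible. We can therefore define
\begin{equation}\label{eq:init}
E_0=A_d-B_dR_0^{-1}C_0^*,\qquad G_0=-B_dR_0^{-1}B_d^*,\qquad H_0=Q_0-C_0R_0^{-1}C_0^* .
\end{equation}
With these blocks, and later with the SDA iterates, we associate the symplectic pencil $\lambda\cE_k-\cA_k$ given by
\[
\cA_k=\mat{E_k&0\\-H_k&I},\qquad\cE_k=\mat{I&-G_k\\0&E_k^*}.
\]
The equation $\cA_0\mat{x\\y}=\cE_0\mat{x'\\y'}$ holds if and only if there is $w\in\C^{n+m}$ with
\begin{equation}\label{eq:rel}
S_0w=x,\qquad S_1w=x',\qquad(\Pi+\eps I)w+S_1^*y'=S_0^*y .
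\end{equation}
To see this, write $w=(x,u)$ and eliminate $u=-R_0^{-1}(C_0^*x+B_d^*y')$.

\begin{lemma}\label{lem:eig}
The determinant of $\lambda\cE_0-\cA_0$ is a nonzero constant multiple of $\psi_\eps(\lambda)$. This pencil is regular, and for $\eps>0$ it has no unimodular eigenvalues. If $\eps$ is sufficiently small, then $2\nu$ of its eigenvalues can be matched with the list \eqref{eq:list} with errors at most $c_1\eps^{1/(2\kappa)}$, and the others, finite or infinite, lie outside the annulus $\rho\leq|\lambda|\leq1/\rho$.
\end{lemma}
\begin{proof}
Taking the Schur complement of $R_0$ gives
\[
\chi(\lambda):=\det\mat{0&S_1-\lambda S_0\\ \lambda S_1^*-S_0^*&\Pi+\eps I}=\pm\det R_0\,\det(\lambda\cE_0-\cA_0).
\]
Let $|\lambda|=1$, $F=F(\bar\lambda)$ and $P=P(\bar\lambda)$. The off-diagonal blocks above are $-\lambda F$ and $-F^*$. Moreover, $\Pi-\Gamma^*\Gamma=F^*U+U^*F$ with $U=Z_+(\frac12F+\bar\lambda S_1)$. Block row and column operations thus yield
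\begin{equation}\label{eq:K}
\chi(\lambda)=\lambda^n\det\cK,\qquad\cK=\mat{0&F\\F^*&\Gamma^*\Gamma+\eps I}.
\end{equation}
For $\eps>0$, taking Schur complements first of $-I_p$ and then of $\eps I$ in the middle matrix below shows that
\[
\det\cK=(-1)^p\det\mat{\diag(0_n,-I_p)&P\\P^*&\eps I_{n+m}}=(-1)^n\eps^{m-p}\det\bigl(PP^*+\diag(0_n,\eps I_p)\bigr).
\]
By \eqref{eq:psi}, $\chi=(-1)^n\eps^{m-p}\psi_\eps$ as polynomials. If $\eps=0$ is admissible, then $p=m$, and $\chi=(-1)^n\psi_0\not\equiv0$ by continuity. For $\eps>0$ the matrix in \eqref{eq:psi} is positive definite, since $F$ has full row rank. This proves the first two assertions.

On the annulus we have $|\psi_\eps-\psi_0|\leq c\eps$ and $|\psi_0(\lambda)|\geq c^{-1}\min_j|\lambda-\zeta_j|^{2\kappa}$, where the minimum is read as $1$ if $\nu=0$. For suitable $c_1$ and small $\eps>0$, it follows that $|\psi_\eps-\psi_0|<|\psi_0|$ at all points of the annulus whose distance from every $\zeta_j$ is at least $c_1\eps^{1/(2\kappa)}$. Rouch\'e's theorem gives the last assertion. For $\eps=0$ it holds by the choice of $\rho$.
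\end{proof}

Choose any $\sigma\in\C$ that is not an eigenvalue of $\lambda\cE_0-\cA_0$. For $\eps>0$ one can take $\sigma=1$. We use the standard normalization
\begin{equation}\label{eq:hat}
\Eh=(\sigma\cE_0-\cA_0)^{-1}\cE_0,\qquad\Ah=(\sigma\cE_0-\cA_0)^{-1}\cA_0=\sigma\Eh-I,
\end{equation}
which replaces the pencil by an equivalent one with commuting coefficients.

\section{Polynomial steps and SDA}\label{sec:sda}
We begin with a Riccati step that has a complex shift $a$. For $a=0$ it is one step of the Riccati difference equation.

\begin{lemma}\label{lem:step}
Let $|a|<1$, $r=\sqrt{1-|a|^2}$ and $Z=Z^*\geq Z_+$. For each $\xi\in\C^n$, the problem of minimizing
\begin{equation}\label{eq:qp}
J=w^*(\Pi+\eps I)w+\eta^*Z\eta\quad\text{subject to}\quad F(\bar a)w=r\xi,\quad(S_1-aS_0)w=r\eta
\end{equation}
has a unique solution $(w,\eta)$. The minimum is $\xi^*\cR_a(Z)\xi$ with a Hermitian matrix $\cR_a(Z)\geq Z_+$. The equation
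\begin{equation}\label{eq:step}
(\Ah-a\Eh)\mat{\xi\\ \mu}=(\Eh-\bar a\Ah)\mat{\eta\\Z\eta}
\end{equation}
has exactly one solution $(\mu,\eta)$, and $\mu=\cR_a(Z)\xi$.
\end{lemma}
\begin{proof}
The constraints are equivalent to
\begin{equation}\label{eq:mix}
rS_0w=\xi+\bar a\eta,\qquad rS_1w=\eta+a\xi .
\end{equation}
These equations imply $w^*(S_0^*Z_+S_0-S_1^*Z_+S_1)w=\xi^*Z_+\xi-\eta^*Z_+\eta$. By \eqref{eq:gamma}, every feasible point therefore satisfies
\begin{equation}\label{eq:J}
J=\xi^*Z_+\xi+|\Gamma w|^2+\eps|w|^2+\eta^*(Z-Z_+)\eta .
\end{equation}
Eliminate $\eta$ by the second constraint. Formula \eqref{eq:J} with $\xi=0$ shows that $J$ is positive definite on $\ker F(\bar a)$; for $\eps=0$ we use here that $P(\bar a)$ is invertible. Also, $F(\bar a)$ has full row rank. Hence the minimizer and its Lagrange multiplier $\mu$ exist, and they form the unique solution of the constraints together with
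\begin{equation}\label{eq:kkt}
r(\Pi+\eps I)w+(S_1-aS_0)^*Z\eta=F(\bar a)^*\mu .
\end{equation}
Multiplication by $w^*/r$ gives $J=\xi^*\mu$. Define $\cR_a(Z)$ as the matrix of the linear map $\xi\mapsto\mu$. By \eqref{eq:J}, its quadratic form is real and at least $\xi^*Z_+\xi$.

Finally, \eqref{eq:kkt} can be written as $r(\Pi+\eps I)w+S_1^*(Z\eta+a\mu)=S_0^*(\mu+\bar aZ\eta)$. Put $v=(\xi,\mu)$ and $v'=(\eta,Z\eta)$. By \eqref{eq:rel}, the equations \eqref{eq:mix} and \eqref{eq:kkt} hold for some $w$ if and only if $\cA_0(v+\bar av')=\cE_0(v'+av)$. This is \eqref{eq:step}.
\end{proof}

Several steps can be carried out at once, and for this it suffices to know the polynomial whose zeros are the shifts. For a monic d-stable polynomial $q(\lambda)=\sum_{j=0}^\ell q_j\lambda^j=\prod_{j=1}^\ell(\lambda-a_j)$, put
\[
\cM_q=\sum_{j=0}^\ell q_j\Ah^j\Eh^{\ell-j}=\prod_{j=1}^\ell(\Ah-a_j\Eh),\qquad
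\cN_q=\sum_{j=0}^\ell\bar q_j\Eh^j\Ah^{\ell-j}=\prod_{j=1}^\ell(\Eh-\bar a_j\Ah).
\]
Both are polynomials in $\Eh$. If $|a|,|b|<1$, the scalar polynomials $(\sigma t-1)-at$ and $t-\bar b(\sigma t-1)$ have no common zero. Indeed, such a zero would satisfy $t=a\bar bt$, whereas $t=0$ is not a zero of the first one. For any two monic d-stable polynomials $f,g$ there are consequently polynomials $D_1,D_2$ in $\Eh$ with
\begin{equation}\label{eq:bezout}
D_1\cN_f+D_2\cM_g=I .
\end{equation}

\begin{lemma}\label{lem:poly}
Let $q$ be as above and $Z=Z^*\geq Z_+$. Then the linear system
\begin{equation}\label{eq:poly}
\cM_q\mat{I\\Z'}=\cN_q\mat{I\\Z}E'
\end{equation}
has a unique solution $Z',E'\in\C^{n,n}$, and
\[
Z'=\cR_q(Z):=\cR_{a_1}\circ\dots\circ\cR_{a_\ell}(Z)\geq Z_+ .
\]
In particular, the order of the zeros is irrelevant.
\end{lemma}
\begin{proof}
We show by induction on $\ell$ that, for given $\xi$, the equation $\cM_qv=\cN_qv''$ with $v=(\xi,\mu)$ and $v''=(\eta,Z\eta)$ has a unique solution $(\mu,\eta)$, and that $\mu=\cR_q(Z)\xi$. The case $\ell=1$ is Lemma~\ref{lem:step}.

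For $\ell>1$ write $q=fg$ with $f=\lambda-a_1$. Then $\cM_qv=\cN_qv''$ holds if and only if there is $v'$ with
\[
\cM_fv=\cN_fv',\qquad\cM_gv'=\cN_gv''.
\]
Sufficiency follows from commutativity. For necessity take $v'=D_1\cM_fv+D_2\cN_gv''$ and use \eqref{eq:bezout}. By the induction hypothesis, the second equation says that $v'=(\xi',\cR_g(Z)\xi')$ for some $\xi'$, and it determines $\eta$ from $\xi'$. By Lemma~\ref{lem:step}, the first equation then has a unique solution $(\mu,\xi')$, with $\mu=\cR_{a_1}(\cR_g(Z))\xi$.
\end{proof}

SDA is the iteration
\begin{equation}\label{eq:sda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,\\
G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kE_k^*,\\
H_{k+1}&=H_k+E_k^*(I-H_kG_k)^{-1}H_kE_k .
\end{aligned}
\end{equation}
We recall its basic algebraic property \cite[Section~4]{PR11}. If $G_k,H_k$ are Hermitian and $I-G_kH_k$ is invertible, then $G_{k+1},H_{k+1}$ are Hermitian, and there are matrices $\cA_*,\cE_*$ with
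\begin{equation}\label{eq:double}
\cA_*\cE_k=\cE_*\cA_k,\qquad\cA_{k+1}=\cA_*\cA_k,\qquad\cE_{k+1}=\cE_*\cE_k .
\end{equation}
From now on we write $N=2^k$.

\begin{theorem}\label{thm:nobreak}
For every admissible $\eps$, the iteration \eqref{eq:sda} started from \eqref{eq:init} does not break down. For each $k$ we have $H_k=\cR_0^N(0)\geq Z_+$, where $\cR_0^N$ is the $N$-fold composition of $\cR_0$. Moreover, there is an invertible matrix $U_k$ with
\begin{equation}\label{eq:Uk}
\cA_k=U_k\Ah^N,\qquad\cE_k=U_k\Eh^N .
\end{equation}
\end{theorem}
\begin{proof}
For $k=0$, \eqref{eq:Uk} is \eqref{eq:hat}. Assume that \eqref{eq:Uk} holds for some $k$. Then \eqref{eq:poly} with $q=\lambda^N$ is equivalent to
\[
E_k=(I-G_kZ)E',\qquad Z'=H_k+E_k^*ZE'.
\]
Lemma~\ref{lem:poly} with $Z=0$ gives $H_k=\cR_0^N(0)\geq Z_+$. We may thus apply the lemma with $Z=H_k$ as well, and unique solvability forces $I-G_kH_k$ to be invertible. Now \eqref{eq:double} and \eqref{eq:Uk} yield
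\[
\cA_{k+1}\Eh^{2N}=\cA_*\cE_k\Ah^N\Eh^N=\cE_*\cA_k\Ah^N\Eh^N=\cE_{k+1}\Ah^{2N}.
\]
Take $D_1,D_2$ from \eqref{eq:bezout} with $f=g=\lambda^{2N}$, and set $U_{k+1}=\cE_{k+1}D_1+\cA_{k+1}D_2$. The last identity gives \eqref{eq:Uk} for $k+1$. The matrix $U_{k+1}$ is invertible because $\mat{\cA_{k+1}&\cE_{k+1}}$ has full row rank.
\end{proof}

\section{A method to estimate the error}\label{sec:error}
A function $w\in\cH$ with $F(z)w(z)\equiv\xi$ is the generating function of a decaying trajectory of $x_{t+1}=A_dx_t+B_du_t$ with $x_0=\xi$. Every such trajectory gives an error bound.

\begin{lemma}\label{lem:err}
Let $a_1,\dots,a_\ell$ lie in the open unit disc, and put
\[
Z=\cR_{a_1}\circ\dots\circ\cR_{a_\ell}(0),\qquad\Theta(z)=\prod_{j=1}^\ell\frac{z-\bar a_j}{1-a_jz}.
\]
If $w\in\cH$ satisfies $Fw\equiv\xi$, then
\begin{equation}\label{eq:err}
0\leq\xi^*(Z-Z_+)\xi\leq\|\Gamma w\|_2^2+\eps\|w\|_2^2+\|Z_+\|\,\left|\frac1{2\pi i}\oint_{|z|=1}\frac{w(z)}{\Theta(z)}\,\frac{dz}z\right|^2 .
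\end{equation}
\end{lemma}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:step}. For the upper bound we use induction on $\ell$. If $\ell=0$, then $Z=0$, the integral term is $w(0)$, and $\xi=S_0w(0)$, so the claim holds.

For $\ell\geq1$ put
\[
a=a_1,\qquad r=\sqrt{1-|a|^2},\qquad e(z)=\frac r{1-az},\qquad b(z)=\frac{z-\bar a}{1-az}.
\]
Since $e(\bar a)=1/r$, we can write $w=ew_1+bw'$ with $w_1=rw(\bar a)$ and $w'\in\cH$. The $L^2$ inner product of a scalar $f\in\cH$ with $e$ is $rf(\bar a)$. Thus $\|e\|_2=1$, and $e$ is orthogonal to $b\cH$. As $|b|=1$ on the unit circle,
\[
\|w\|_2^2=|w_1|^2+\|w'\|_2^2,\qquad\|\Gamma w\|_2^2=|\Gamma w_1|^2+\|\Gamma w'\|_2^2 .
\]
Since $1/\Theta=\overline\Theta$ on the circle and $e$ is orthogonal to $\Theta$, the integral in \eqref{eq:err} does not change when $(w,\Theta)$ is replaced by $(w',\Theta/b)$.

We have $F(\bar a)w_1=r\xi$, so $w_1$ and $\eta=(S_1-aS_0)w_1/r$ are feasible in \eqref{eq:qp}. By \eqref{eq:mix},
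\[
rF(z)w_1=(1-az)\xi-(z-\bar a)\eta .
\]
This means $Few_1=\xi-b\eta$, and hence $Fw'\equiv\eta$. With $Z'=\cR_{a_2}\circ\dots\circ\cR_{a_\ell}(0)$, formula \eqref{eq:J} gives
\[
\xi^*(Z-Z_+)\xi\leq|\Gamma w_1|^2+\eps|w_1|^2+\eta^*(Z'-Z_+)\eta .
\]
It remains to apply the induction hypothesis to $w'$.
\end{proof}

The choice $w=V_0\xi$ shows that, for all shifts and all admissible $\eps$,
\begin{equation}\label{eq:crude}
\|Z-Z_+\|\leq c .
\end{equation}
The choice $w=V_1\xi/d_c$ would give $\Gamma w=0$, but this function may have poles on the unit circle. We therefore approximate $1/d_c$.

\begin{lemma}\label{lem:trial}
Let $0<\delta\leq1$. Suppose that the scalar functions $g_1,\dots,g_\nu\in\cH$ and $h_j=1-(1-\zeta_jz)g_j$ satisfy
\begin{equation}\label{eq:gh}
\|g_j\|_\infty\leq2/\delta,\qquad\|h_j\|_\infty\leq14,\qquad\|h_j\|_2^2\leq98\,\delta .
\end{equation}
Put $g=g_1\cdots g_\nu$ and
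\begin{equation}\label{eq:trial}
w=V_0\xi+g\,(V_1-d_cV_0)\xi .
\end{equation}
Then $Fw\equiv\xi$, $\|\Gamma w\|_2^2\leq c\,\delta|\xi|^2$ and $\|w\|_2^2\leq c\,\delta^{1-2\kappa}|\xi|^2$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:V} gives $Fw\equiv\xi$ and $\Gamma w=\bigl(1-\prod_j(1-h_j)\bigr)\Gamma V_0\xi$. Expand the product. In each term, bound one factor $h_j$ in $\|\cdot\|_2$ and the others in $\|\cdot\|_\infty$. This proves the estimate for $\Gamma w$.

On the unit circle, \eqref{eq:gh} implies $|g_j(z)|\leq17/(\delta+|1-\zeta_jz|)$. Near each point $\bar\zeta_j$, all but at most $\kappa$ factors of $g$ are thus bounded by a constant, and away from these points all of them are. Hence
\[
\|g\|_2^2\leq c+c\int_0^\infty(\delta+t)^{-2\kappa}\,dt\leq c\,\delta^{1-2\kappa},
\]
which gives the estimate for $w$.
\end{proof}

Our first application extends the linear rate of \cite{PR11} to singular pencils, with no assumption on breakdown or on a dual solution.

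\begin{theorem}\label{thm:linear}
For all $k\geq0$ and all admissible $\eps$,
\[
\|Y_0+H_k-X_+\|\leq c\,\bigl(2^{-k}+\eps^{1/(2\kappa)}\bigr).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:crude} we may assume $N\geq2n$. Let $M\geq1$ be the integer part of $\min\{N/(2n),\eps^{-1/(2\kappa)}\}$, where the second entry is $\infty$ for $\eps=0$. The polynomials
\[
g_j=\sum_{t=0}^{M-1}\Bigl(1-\frac{t+1}M\Bigr)(\zeta_jz)^t,\qquad h_j=\frac1M\sum_{t=0}^{M-1}(\zeta_jz)^t
\]
satisfy the hypotheses of Lemma~\ref{lem:trial} with $\delta=1/M$. Apply Lemma~\ref{lem:err} with $\Theta=z^N$ and with $w$ from \eqref{eq:trial}. On $|z|=1/\rho$ we have $|g|\leq(M\rho^{-M})^\nu\leq N^n\rho^{-N/2}$. Moving the contour to this circle bounds the integral by $cN^n\rho^{N/2}|\xi|$. Therefore
\[
\|H_k-Z_+\|\leq c\,\bigl(M^{-1}+\eps M^{2\kappa-1}+N^{2n}\rho^N\bigr)\leq c/M,
\]
and $1/M\leq2\max\{2n/N,\eps^{1/(2\kappa)}\}$.
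\end{proof}

The second application shows that one polynomial step removes the slow term $2^{-k}$, provided that some of its zeros lie just inside the points $\zeta_j$. The other zeros may be anywhere in the open unit disc.

\begin{theorem}\label{thm:corr}
Let $0<\delta\leq\frac12$. Let $q$ be monic and d-stable, and suppose that its zeros $a_1,\dots,a_\ell$, with $\ell\geq\nu$, can be numbered so that
\begin{equation}\label{eq:near}
|a_j-\zeta_j|\leq7\delta,\qquad|a_j|\leq1-\delta/2\qquad(j=1,\dots,\nu).
\end{equation}
Then, for all $k\geq0$ and all admissible $\eps$,
\[
\|Y_0+\cR_q(H_k)-X_+\|\leq c\,\bigl(\delta+\eps\,\delta^{1-2\kappa}+\rho^{2N}\bigr).
\]
\end{theorem}
\begin{proof}
Take $g_j=1/(1-a_jz)$, so that $h_j=(\zeta_j-a_j)z/(1-a_jz)$. We have $\|g_j\|_\infty=1/(1-|a_j|)$ and $\|g_j\|_2^2=1/(1-|a_j|^2)$. Hence \eqref{eq:near} implies \eqref{eq:gh}. We apply Lemma~\ref{lem:err} to $\cR_q(\cR_0^N(0))$, with $w$ from \eqref{eq:trial} and
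\[
\frac1{\Theta(z)}=z^{-N}\prod_{j=1}^\ell\frac{1-a_jz}{z-\bar a_j}.
\]
Lemma~\ref{lem:trial} bounds the first two terms in \eqref{eq:err}. For the third, observe that the zeros of $1/\Theta$ cancel the poles of $g$:
\[
\frac{g(z)}{\Theta(z)}=z^{-N}\prod_{j\leq\nu}\frac1{z-\bar a_j}\prod_{j>\nu}\frac{1-a_jz}{z-\bar a_j}.
\]
Thus $w/\Theta$ has no poles in $1\leq|z|\leq1/\rho$. Since $|1-az|\leq|z-\bar a|$ for $|a|<1\leq|z|$, on $|z|=1/\rho$ we have
\[
|1/\Theta|\leq\rho^N,\qquad|g/\Theta|\leq\rho^N(\rho^{-1}-1)^{-\nu}.
\]
Moving the contour to this circle bounds the integral by $c\rho^N|\xi|$.
\end{proof}

\section{Implementation and convergence of the corrected SDA}\label{sec:main}
It remains to find a polynomial with property \eqref{eq:near} when neither $\nu$ nor the $\zeta_j$ are known. We obtain it from the $k$th SDA iterate as
\begin{equation}\label{eq:q}
q_\delta(\lambda)=\det\Bigl(\lambda\bigl((1+4\delta)\cE_k\Eh+\delta\cA_k\Ah\bigr)-\cE_k\Ah\Bigr).
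\end{equation}
As the next proof shows, its zeros are the images of the eigenvalues of $\lambda\cE_0-\cA_0$ under the map
\[
\varphi(\lambda)=\frac\lambda{1+4\delta+\delta\lambda^{N+1}} .
\]
This map moves every point of the unit circle inwards by an amount of order $\delta$. It also sends the region $|\lambda|>1/\rho$ into the unit disc, even when $\delta$ is exponentially small in $N$.

\begin{theorem}\label{thm:filter}
There is $c_0>0$ with the following property. Let $k\geq0$ and $0<\delta\leq\frac12$, and let $\eps$ be admissible with
\begin{equation}\label{eq:epscond}
\eps^{1/(2\kappa)}\leq c_0\min\{\delta,1/N\}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\delta\geq5\rho^N$, then $q_\delta$ is d-stable of degree $2n$.
\item[(ii)] Whenever $q_\delta$ is d-stable of degree $2n$, its monic multiple $q$ satisfies
\[
\|Y_0+\cR_q(H_k)-X_+\|\leq c\,(\delta+\rho^{2N}).
\]
\end{enumerate}
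\end{theorem}
\begin{proof}
Let $\beta_1,\dots,\beta_{2n}$ be the eigenvalues of $\Eh$, and let $\alpha_i=\sigma\beta_i-1$. The eigenvalues of $\lambda\cE_0-\cA_0$ are $\lambda_i=\alpha_i/\beta_i\in\C\cup\{\infty\}$. By \eqref{eq:Uk} and a triangularization of $\Eh$,
\[
q_\delta(\lambda)=\det U_k\prod_{i=1}^{2n}\Bigl(\lambda\bigl((1+4\delta)\beta_i^{N+1}+\delta\alpha_i^{N+1}\bigr)-\alpha_i\beta_i^N\Bigr).
\]
If $\lambda_i=\infty$, the $i$th factor is $\pm\delta\lambda$. Otherwise it is a nonzero multiple of $\lambda-\varphi(\lambda_i)$, provided that $\varphi(\lambda_i)$ is finite.

Choose $c_0$ so small that the last assertion of Lemma~\ref{lem:eig} applies and $c_0c_1\leq\frac13$. The $2\nu$ matched eigenvalues are then within $\min\{\delta,1/(3N)\}$ of the corresponding $\zeta_j$. These eigenvalues, and those with $|\lambda_i|<\rho$, satisfy $|\lambda_i|\leq1+\delta$ and $|\lambda_i|^{N+1}\leq e^{2/3}<2$. For all of them,
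\[
|\varphi(\lambda_i)|\leq\frac{1+\delta}{1+2\delta}\leq1-\frac\delta2,\qquad
|\lambda_i-\varphi(\lambda_i)|=\delta\,|4+\lambda_i^{N+1}|\,|\varphi(\lambda_i)|\leq6\delta .
\]
Taking one matched eigenvalue for each $j$ gives zeros of $q_\delta$ that satisfy \eqref{eq:near}. Since $\eps\delta^{1-2\kappa}\leq c\delta$, Theorem~\ref{thm:corr} proves (ii).

The remaining finite eigenvalues have $|\lambda_i|>1/\rho$. If $\delta\geq5\rho^N$, then
\[
\frac1{|\varphi(\lambda_i)|}\geq\delta|\lambda_i|^N-\frac{1+4\delta}{|\lambda_i|}\geq5-3=2 .
\]
This proves (i).
\end{proof}

The number $\rho$ is unknown, but part (ii) shows that a stability test is enough to select $\delta$. This leads to the following method.

\begin{algo}[SDA with polynomial correction]\label{alg}
The input consists of $A,B,C,Q,R$, the parameters $\gamma$ and $Y_0$, an integer $k\geq0$ and an admissible $\eps$.
\begin{enumerate}
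\item Form $E_0,G_0,H_0$ by \eqref{eq:cayley} and \eqref{eq:init}, and $\Ah,\Eh$ by \eqref{eq:hat}.
\item Perform $k$ steps of \eqref{eq:sda}.
\item For $j=k,k-1,\dots,0$, compute $q_\delta$ from \eqref{eq:q} with $\delta=2^{-2^j}$. Stop as soon as $q_\delta$ is d-stable of degree $2n$, and let $q$ be its monic multiple.
\item If such a $q$ was found, solve \eqref{eq:poly} with $Z=H_k$ and return $\widehat X_k=Y_0+Z'$. Otherwise return $\widehat X_k=Y_0+H_k$.
\end{enumerate}
\end{algo}

\begin{theorem}[Main theorem]\label{thm:main}
Let $(A,B)$ be stabilizable, let the LMI be feasible, and let $X_+$ be the maximal solution of \eqref{eq:lure}. Fix a Hermitian $Y_0\geq X_+$ and a number $\gamma>0$ that is not an eigenvalue of $A$. For every $k\geq0$ and every admissible $\eps$, Algorithm~\ref{alg} runs without breakdown in exact arithmetic and returns a Hermitian matrix $\widehat X_k\geq X_+$. There are $c>0$ and $\tau\in(0,1)$, independent of $k$ and $\eps$, such that
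\[
\|\widehat X_k-X_+\|\leq c\,\tau^{2^k}
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the pencil \eqref{eq:even} is regular and $\eps=0$;
\item[(b)] the pencil \eqref{eq:even} is regular or singular, and $0<\eps\leq16^{-n2^k}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first assertion follows from $R_0>0$, Lemma~\ref{lem:eig}, Lemma~\ref{lem:poly} and Theorem~\ref{thm:nobreak}. We prove the estimate with $\tau=\sqrt\rho$. By \eqref{eq:crude}, it suffices to consider $k$ so large that $2^{-N}\leq c_0$ and $5\rho^N\leq\frac12$. In both cases we then have
\[
\eps^{1/(2\kappa)}\leq\eps^{1/(2n)}\leq4^{-N}\leq c_02^{-N}.
\]
Every $\delta$ tried in step~3 lies in $[2^{-N},\frac12]$, and $2^{-N}\leq1/N$, so \eqref{eq:epscond} holds for all of them. By Theorem~\ref{thm:filter}(i), the search succeeds at the latest for $\delta=\frac12$.

Let $\delta$ be the accepted value. If it was the first one tried, then $\delta=2^{-N}\leq\rho^{N/2}$, because $\rho\geq\frac14$. Otherwise the preceding value $\delta^2$ was rejected, so $\delta^2<5\rho^N$ by Theorem~\ref{thm:filter}(i). In either case, Theorem~\ref{thm:filter}(ii) gives $\|\widehat X_k-X_+\|\leq c\rho^{N/2}$.
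\end{proof}

We now count operations. The coefficients of the determinant of a pencil of order $2n$ can be computed in $O(n^3)$ operations, by a unitary reduction to Hessenberg-triangular form \cite{GVL96} followed by the recurrence for the leading principal minors. For $\eps=0$ this also provides $\sigma$: take a point that maximizes $|\det(\sigma\cE_0-\cA_0)|$ among any $2n+1$ distinct points. Step~1 thus costs $O((n+m)^3)$, and each pass through step~2 or step~3 costs $O(n^3)$. The matrices $\cM_q$ and $\cN_q$ are polynomials of degree at most $2n$ in $\Eh$, and the Paterson--Stockmeyer scheme \cite{PS73} evaluates them in $O(n^{7/2})$ operations. Once $Y_0$ is given, the total is
\[
O\bigl((n+m)^3+(k+\sqrt n)\,n^3\bigr).
\]
For a fixed problem, an error below $\theta$ is reached with $k=\log_2\log(1/\theta)+O(1)$ as $\theta\to0$. In case (a) the SDA iterates can be reused when $k$ is increased. In case (b) they must be recomputed whenever $\eps$ is decreased.

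Arbitrarily small changes of the data can destroy the singular or critical structure of \eqref{eq:lure}, and even its solvability. Our last result shows that, for $\eps>0$, the method does not need this structure to be exactly present in its input.

\begin{theorem}\label{thm:robust}
Under the assumptions of Theorem~\ref{thm:main}, there is $\eps_0>0$ with the following property. Let $0<\eps\leq\eps_0$, and suppose that the computations use matrices that differ from $A,B,C,Q,R$ by at most $\eps^2$ in norm, the perturbed $Q$ and $R$ being Hermitian. Then Theorems~\ref{thm:linear}, \ref{thm:filter} and~\ref{thm:main} remain true, with other constants, where $X_+$ is still the maximal solution of the unperturbed equations.
\end{theorem}
\begin{proof}
We mark perturbed quantities by a tilde and keep $Z_+,\Gamma,\zeta_j,\kappa,\rho$ unchanged. We have $\widetilde S_1=S_1+O(\eps^2)$ and $\widetilde\Pi=\Pi+O(\eps^2)$. For small $\eps$, the matrix $\widetilde F(z)$ therefore has full row rank in $|z|\leq1$, and
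\[
\widetilde\Pi+\eps I+\widetilde S_1^*Z_+\widetilde S_1-S_0^*Z_+S_0=\Gamma^*\Gamma+\Delta,\qquad\Delta=\eps I+O(\eps^2),\qquad\tfrac\eps2I\leq\Delta\leq2\eps I .
\]
In particular $\widetilde R_0>0$.

Formula \eqref{eq:K} holds with $\widetilde F$ and $\Delta$ in place of $F$ and $\eps I$, that is, with $\widetilde\cK=\cK+O(\eps^2)$. On the unit circle, $F$ has a uniformly bounded right inverse, and the compression of $\Gamma^*\Gamma+\eps I$ to $\ker F$ is at least $\eps I$. Hence $\|\cK^{-1}\|\leq c/\eps$, and $\det\widetilde\cK=(1+O(\eps))\det\cK$. The determinant of the perturbed pencil is thus a nonzero multiple of a polynomial of degree at most $2n$ that equals $(1+O(\eps))\psi_\eps$ on the circle. This polynomial has no unimodular zeros, and its coefficients differ from those of $\psi_0$ by $O(\eps)$. The statements of Lemma~\ref{lem:eig} on regularity and eigenvalues follow as before.

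Section~\ref{sec:sda} now applies with $w^*\Delta w$ in place of $\eps|w|^2$ in \eqref{eq:J}, and Lemma~\ref{lem:err} holds with $2\eps$ in place of $\eps$. Finally, replace each trajectory $w$ used in Section~\ref{sec:error} by
\[
\widetilde w=(I+\Omega)w,\qquad\Omega=V_0(\widetilde FV_0)^{-1}(F-\widetilde F).
\]
In $|z|\leq1/\rho$, the function $\Omega$ has no poles and is $O(\eps^2)$. We have $\widetilde F\widetilde w=Fw\equiv\xi$, $\|\widetilde w\|_2\leq2\|w\|_2$ and $\|\Gamma\widetilde w\|_2^2\leq2\|\Gamma w\|_2^2+c\eps^4\|w\|_2^2$. The contour estimates change only by a constant factor. All bounds of Section~\ref{sec:error} therefore persist, and the proofs of Theorems~\ref{thm:filter} and~\ref{thm:main} carry over.
\end{proof}

\section{Examples}\label{sec:ex}
The following scalar problems can be solved in closed form. The numbers below are values of exact formulas and do not come from floating point runs.

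\begin{description}
\item[P1] Let $A=C=R=0$ and $B=Q=1$. Then $X_+=0$, and \eqref{eq:even} is regular with a chain of length three at infinity. For $\gamma=\frac12$, $Y_0=1$ and $\eps=0$ we get $E_0=G_0=H_0=-\frac12$, and $-1$ is a double eigenvalue. In terms of $X=Y_0+Z$, the step \eqref{eq:qp} with a real shift $a$ increases $1/X$ by $(1-a)/(1+a)$. For $k\geq1$, the polynomial $q_\delta$ has the double zero $-1/(1+3\delta)$, so $\delta=2^{-N}$ is accepted. This gives
\[
Y_0+H_k=\frac1{N+1},\qquad\widehat X_k=\frac3{2^{N+2}+3N+9};
\]
see Table~\ref{tab}. In particular, the term $2^{-k}$ in Theorem~\ref{thm:linear} is sharp.

\item[P2] Let $A=B=R=1$ and $Q=C=0$. The solutions are $0$ and $X_+=2$. Without the shift $Y_0$, the approximations produced by SDA are all equal to $0$. So regularity and stabilizability alone do not make the unshifted method converge to $X_+$. Theorem~\ref{thm:main} applies with any $Y_0\geq2$.

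\item[P3] Let $A=-1$, $Q=2$ and $C=R=0$. For $B=0$ the pencil \eqref{eq:even} is singular and $X_+=1$, whereas $X_+=0$ for every $B\neq0$. By Theorem~\ref{thm:robust}, the output for $\eps=16^{-2^k}$ and $B=\eps^2$ tends to $1$ as $k\to\infty$. The method thus recovers the solution of the singular problem from inexact data. The same example shows that the constants in Theorem~\ref{thm:main} cannot be uniform in the data.
\end{description}

\begin{table}[ht]
\centering
\caption{Error for P1}\label{tab}
\begin{tabular}{c|cccccc}
$k$&1&2&3&4&5&6\\\hline
SDA&3.3E-1&2.0E-1&1.1E-1&5.9E-2&3.0E-2&1.5E-2\\
Algorithm~\ref{alg}&9.7E-2&3.5E-2&2.8E-3&1.1E-5&1.7E-10&4.1E-20
\end{tabular}
\end{table}

\section{Conclusion and open issues}\label{sec:conc}
Whenever the Lur'e equations have a maximal solution, SDA started from an upper bound and followed by one polynomial step approximates it with an R-quadratic error bound. Singular pencils are covered by an explicit perturbation that does not spoil this rate. This answers the question in \cite{PR11} on adapting the method to such pencils. For $R>0$, the result applies without any perturbation to solvable algebraic Riccati equations with a stabilizable pair $(A,B)$, for indefinite $Q$ and any Jordan structure on the imaginary axis.

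Our statements concern exact arithmetic. Theorem~\ref{thm:robust} treats errors in the data, but not rounding errors in the determinant \eqref{eq:q} or in the system \eqref{eq:poly}, and we do not claim that these steps are numerically stable as written. In fixed precision, $\delta$ and $\eps$ cannot be decreased indefinitely; Theorem~\ref{thm:filter} describes the truncation error for given values. A rounding error analysis remains open, as does a version of the correction for large problems with low-rank structure.

\end{document}
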